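\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Much Verification Replaces Payment in LLM Fine-Tuning from Strategic Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reinforcement learning from human feedback (RLHF), labelers care about the deployed policy and can misreport to steer it. A system that cannot pay them may check their feedback against its customers' pairwise comparisons. However, these comparisons are noisy, arrive after deployment, and do not say who lied. We determine what such checks can achieve. With $K$ candidate responses and at most $k$ comparisons per prompt, the best achievable long-run welfare loss per prompt is $\Theta(\min\{1,\sqrt K/k\})$. The lower bound holds in every equilibrium of every mechanism. The upper bound holds in every equilibrium of one prior-free mechanism, which raises the weights of underserved labelers. If the system may instead use one comparison per prompt \emph{on average}, the loss vanishes. With $N$ labelers and $T$ time slots, every equilibrium then has regret $\mathcal{O}(\sqrt{T\log N})$ against the optimal KL-regularized policy. For large $N$, this order is optimal even with honest labelers.
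\end{abstract}

\section{Introduction}\label{S1}

RLHF is the standard way to align a large language model (LLM) with the people who use it \cite{ouyang}. The system collects preferences from a panel of labelers and trains a policy on their aggregate. Labelers disagree, and each can distort his feedback to move the policy toward the responses he likes. Payments can restore truthfulness \cite{sun,soumalias}, but much feedback is collected through unpaid channels.

Hao and Duan \cite{hd25,hd26a} proposed a substitute for payment. After each deployment, the system observes one realized customer preference per prompt and reweighs the labelers by accuracy. They prove truthfulness and $\mathcal{O}(\sqrt T)$ regret against the most accurate labeler. Their labelers, however, maximize the sum of their own unnormalized weights. This is a proxy for the motive behind the problem, which is to change the policy.

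For labelers who care about the outcome, the known results are much weaker. Kleine Buening \textit{et al.} (2025) \cite{kb} prove that a strategyproof offline RLHF rule obtains at most a $1/N$ fraction of the optimal welfare in the worst case. Using a prior over preferences, Hao and Duan (2026) \cite{hd26b} reduce the squared aggregation error by a constant factor. Neither result uses customer feedback. This leads to our first question:
\begin{itemize}
\item \textit{Q1. When labelers care about the policy, how much welfare must be lost if each prompt is checked by at most $k$ customers?}
\end{itemize}

We prove that the answer is $\Theta(\min\{1,\sqrt K/k\})$ per prompt for $K$ candidate responses (Theorems~\ref{T1} and~\ref{T2}). Thus one label per prompt leaves linear regret under any reweighing rule, and so does any fixed number of labels. On the other hand, this rate is smaller by a factor $\sqrt k$ than the order $\sqrt{K/k}$ that one expects from estimating the best response. The reason is that incentives require only an \emph{unbiased} estimate of a good policy. The problem is therefore governed by polynomial approximation.

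Existing non-monetary mechanisms rely on information that our system lacks. Linking decisions \cite{js} needs the type distribution. Selective verification \cite{ftz} tells whether a given agent lied. The audits of Dai \textit{et al.} \cite{dai} measure the winner's own utility in a repeated allocation. A customer comparison gives only one noisy bit about the population as a whole. Hence we also ask:
\begin{itemize}
\item \textit{Q2. With the same total amount of customer feedback as in \cite{hd25}, and with no prior, can a mechanism reach the optimal policy in every equilibrium?}
\end{itemize}

It can, provided that the customers' preference is some fixed, unknown mixture of the labelers' preferences. We concentrate the comparisons on a few random prompts and obtain regret $\mathcal{O}(\sqrt{T\log N})$ for the KL-regularized objective, with no dependence on $K$ (Theorem~\ref{T3}). The benchmark is the optimal policy for each prompt. Truthful feedback is an approximate equilibrium, even against coalitions.

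We build on several earlier ideas. Bounding all equilibria through a utility that each agent can secure alone is the guaranteed-utility approach of Cs\'oka and coauthors (see \cite{csoka}). Collina \textit{et al.} \cite{collina} use a convex-hull condition like ours to bound all equilibria of a persuasion game with a common prior. Our weight update is an exponential-weights form of Blackwell approachability \cite{blackwell}, and our exact sampler is the exponential Bernoulli race of Dughmi \textit{et al.} \cite{dughmi}. The lower bound uses moment matching \cite{cailow,tkv} and the symmetrization argument of Nisan and Szegedy \cite{ns}. A $1/k$ rate also arises in \cite{tkv}, for estimating a population of coins without incentives. Our polynomial policy adapts quantum search with noisy inputs \cite{bhmt,hmw}, following the link between quantum algorithms and polynomials \cite{beals}. The mechanism itself is classical.

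\section{System Model and Problem Formulation}\label{S2}

We keep the three stages of \cite{hd25}, but let both the labelers and the system evaluate the deployed policy.

\subsection{System Model of LLM Fine-Tuning with Policy-Seeking Labelers}

There are $N\ge2$ labelers and $T$ time slots. Slot $t$ brings a prompt $x^t$ with a set $\Y$ of $K\geq 2$ candidate responses. The reference policy $\rho^t=\pi_{\texttt{ref}}(\cdot|x^t)$ has full support on $\Y$.

Labeler $i\in[N]$ has preferences $\mathcal P_i^t(y\succ y')\in[0,1]$ with $\mathcal P_i^t(y\succ y')+\mathcal P_i^t(y'\succ y)=1$. The customers have preferences $\mathcal P_*^t$ of the same form. As in \cite{azar}, the value of a response is its win rate against the reference policy:
\[
v_i^t(y)=\sum_{y'\in\Y}\rho^t(y')\,\mathcal P_i^t(y\succ y'),\qquad i\in[N]\cup\{*\}.
\]
For $K=2$, this is determined by the single number that a labeler reports in \cite{hd25}.

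\textit{Stage I. Online Preference Feedback}: Each labeler $i$ sees $x^t$ and $\mathcal P_i^t$, and reports $\hat v_i^t\in[0,1]^K$. He is truthful if $\hat v_i^t=v_i^t$.

\textit{Stage II. Aggregation and Policy Optimization}: The system deploys a distribution $\pi^t$ on $\Y$.

\textit{Stage III. Customer Verification}: The system may adaptively show pairs $(y,y')$ to customers. Each comparison returns an independent Bernoulli variable with mean $\mathcal P_*^t(y\succ y')$. A \emph{trial} of $y$ compares it with a fresh draw from $\rho^t$, so $y$ wins a trial with probability $v_*^t(y)$.

A mechanism has \emph{depth} $k$ if it makes at most $k$ comparisons per prompt. It has \emph{budget} $B$ if its expected total number of comparisons is at most $B$, whatever the preferences and reporting strategies.

Labeler $i$ maximizes his value of the deployed policies,
\begin{equation}\label{util}
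u_i=\E\sum_{t=1}^T\ip{\pi^t}{v_i^t}.
\end{equation}
For $\beta\in[0,1]$, let $c^t(\pi)=\beta\,\KL(\pi\|\rho^t)$. The system's welfare is $W^t(\pi)=\ip{\pi}{v_*^t}-c^t(\pi)$, and its regret is
\begin{equation}\label{reg}
R(T)=\E\sum_{t=1}^T\Big(\max_\pi W^t(\pi)-W^t(\pi^t)\Big).
\end{equation}
The case $\beta=0$ is utilitarian welfare, as in \cite{kb}. For $\beta>0$ the maximizer is $\pi_*^t\propto\rho^te^{v_*^t/\beta}$, and the summand in \eqref{reg} equals $\beta\,\KL(\pi^t\|\pi_*^t)$.

The labelers are \emph{representative} if there is a fixed probability vector $\lambda$ with $v_*^t=\sum_i\lambda_iv_i^t$ for all $t$. The average welfare in \cite{kb} corresponds to $\lambda_i=1/N$. Our mechanism does not know $\lambda$, and no single labeler needs to be accurate.

\subsection{Dynamic Bayesian Game Formulation}

The system commits to a mechanism, and the game proceeds as follows:
\begin{itemize}
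\item Nature draws all prompts, preferences and private signals from a prior. The prior may have any correlation across labelers and slots. Signals may reveal other labelers' preferences or the future.
\item In each slot, every labeler chooses a report based on all that he has observed. The system then executes Stages II and III.
\end{itemize}
In Theorem~\ref{T1} we also allow arbitrary message spaces and arbitrary announcements by the system.

\begin{definition}[Equilibrium]
A strategy profile is an $\varepsilon$-equilibrium if no labeler can increase \eqref{util} by more than $\varepsilon$ by changing his strategy. An equilibrium is a $0$-equilibrium.
\end{definition}

\begin{definition}[Efficiency]
A mechanism is efficient if $R(T)/T\to0$ uniformly over all games with representative labelers and all their equilibria.
\end{definition}

Our regret upper bounds use only the deviation to truthful feedback. They therefore also cover coarse correlated equilibria and the all-truthful profile.

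\section{Two Benchmark Schemes and the Limit of Bounded Verification}\label{S3}

We first examine two families of existing schemes. Both fail for a common reason, which Theorem~\ref{T1} quantifies.

\subsection{Benchmark 1: Aggregation without Verification}

Averaging, the median, and the rules of \cite{kb,hd26b} use reports alone, so they have depth $0$.

\begin{lemma}\label{L1}
For $\beta=0$, there is a game with representative labelers in which every equilibrium of every depth-$0$ mechanism has $R(T)\ge T/320$.
\end{lemma}

\subsection{Benchmark 2: One Customer Label per Prompt}

The accuracy weighting of \cite{hd25} has depth $1$.

\begin{lemma}\label{L2}
For $\beta=0$ and $K=2$, there is a game with representative labelers in which every equilibrium of every depth-$1$ mechanism has $R(T)=\Omega(T)$.
\end{lemma}

This does not contradict \cite{hd25}, whose utility and regret differ from \eqref{util} and \eqref{reg}. It shows that no choice of weight update carries that guarantee over to the policy.

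\subsection{A Lower Bound for Every Depth}

\begin{theorem}\label{T1}
Let $K,N\ge2$, $k\ge0$ and $\Delta=\min\{1,\sqrt K/(2000k)\}$, with $\Delta=1$ if $k=0$. There is a game with representative labelers in which every $\varepsilon$-equilibrium of every depth-$k$ mechanism has
\[
R(T)\ \ge\ \Delta\Big(\frac{T}{320}-\frac\varepsilon8\Big)-\beta T\ln K .
\]
This holds even if the mechanism knows the prior and $\lambda$.
\end{theorem}

In this game, two labelers favor opposite halves of $\Y$. One of them privately learns that the best response usually lies in his rival's half, and he can pretend to know nothing. We arrange that $k$ comparisons per prompt give no evidence about which of the two is pretending, however many prompts are checked. To stop him from pretending, the system must often choose from his half, and welfare suffers.

\section{Deficit-Weighted Aggregation Mechanism: New Design and Analysis}\label{S4}

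We present one mechanism with a replaceable audit. Two choices of audit then answer Q1 and Q2.

\subsection{Mechanism Design and Utility Guarantee}

The mechanism does not try to detect lies. It estimates what a good policy would have given each labeler according to his own report, and compensates those who received less. Let $\Pi^t=\{\pi:c^t(\pi)\le1/2\}$, which contains all policies when $\beta=0$.

\begin{definition}[Audit]\label{Daudit}
An audit of prompt $t$ runs trials, ignores all reports, and returns $(\hat g,L)\in\mathbb R^K\times\mathbb R$. Its \emph{target} $g^t=\E[\hat g]$ must belong to $\Pi^t$ and satisfy $\E[L]=c^t(g^t)$. The audit has \emph{scale} $\sigma\ge1$ if, for all $v\in[0,1]^K$ and $\pi\in\Pi^t$, both $d=\ip{\hat g-\pi}{v}$ and $d=c^t(\pi)-L$ satisfy $d\le\sigma$ and $\E[d^2]\le\sigma^2$.
\end{definition}

Here the expectations are over the audit alone. The vector $\hat g$ need not be a policy and may have negative entries.

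\begin{definition}[Deficit-Weighted Aggregation Mechanism]\label{Dmech}
Fix an audit of scale $\sigma$ and $\alpha\in(0,1]$. Set $\eta=\sigma^{-1}\sqrt{\ln(N+1)/(\alpha T)}$ and $w_0^1=\dots=w_N^1=1$. In Stage II, deploy
\begin{equation}\label{pol}
\pi^t\in\arg\max_{\pi\in\Pi^t}\ \sum_{i=1}^Nw_i^t\ip{\pi}{\hat v_i^t}-w_0^t\,c^t(\pi).
\end{equation}
In Stage III, with probability $\alpha$, run the audit and set $w_i^{t+1}=w_i^te^{\eta d_i^t}$, where
\[
d_i^t=\ip{\hat g-\pi^t}{\hat v_i^t}\ \ (i\in[N]),\qquad d_0^t=c^t(\pi^t)-L .
\]
Otherwise, keep the weights unchanged.
\end{definition}

Step \eqref{pol} is ordinary KL-regularized fine-tuning on a weighted reward. The extra weight $w_0^t$ adjusts the strength of regularization. Write
\[
\Gamma=2\sigma\sqrt{T\ln(N+1)/\alpha}.
\]

\begin{proposition}\label{P1}
Under Definition~\ref{Dmech}, a truthful labeler $i$ obtains $u_i\ge\E\sum_t\ip{g^t}{v_i^t}-\Gamma$, whatever the others do. If the labelers are representative, every $\varepsilon$-equilibrium satisfies
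\[
\E\sum_tW^t(\pi^t)\ \ge\ \E\sum_tW^t(g^t)-2\Gamma-\varepsilon .
\]
\end{proposition}

The system thus attains the welfare of any policy that it can estimate without bias after deployment.

\subsection{Optimal Welfare under Bounded Verification}

The obvious audit for $\beta=0$ tries each response $m$ times and returns the empirical best. It has depth $k=Km$, and Hoeffding's maximal inequality bounds the loss of its target by $\sqrt{K\ln K/(2k)}$. Signed estimates give a much better bound, since $k$ trials estimate any degree-$k$ polynomial of $v_*^t$ without bias.

\begin{theorem}\label{T2}
Let $\beta=0$. There is an absolute constant $C$ such that, for all $K\ge2$ and $k\ge1$, some depth-$k$ audit with scale $\sigma=\sigma(K,k)$ has the following property. With $\alpha=1$ and representative labelers, every $\varepsilon$-equilibrium of the mechanism has
\[
R(T)\le CT\min\Big\{1,\frac{\sqrt K}{k}\Big\}+4\sigma\sqrt{T\ln(N+1)}+\varepsilon .
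\]
\end{theorem}

Theorems~\ref{T1} and~\ref{T2} answer Q1. For $\beta=0$ and $T\to\infty$, the optimal worst-case time-average regret at depth $k$ is
\[
\Theta\big(\min\{1,\sqrt K/k\}\big).
\]
The order does not depend on $N$, on whether the system knows the prior, or on whether the best or the worst equilibrium is played.

If the prior has finite support and reports are restricted to multiples of $1/T$, the game in Theorem~\ref{T2} is finite and so has an equilibrium. This rounding adds at most $1$ to the bound.

\subsection{Vanishing Regret with One Comparison per Prompt on Average}

We now let $\beta>0$ and replace the cap on each prompt by a total budget.

\begin{definition}[Gibbs Audit]\label{Dgibbs}
Draw $y\sim\rho^t$ and run a $\mathrm{Poisson}(1/\beta)$ number of trials of $y$. Accept $y$ if it wins them all, and otherwise repeat with a fresh draw. Let $Y$ be the accepted response and $G$ the number of rejected draws. Run one more trial of $Y$, with result $b\in\{0,1\}$. Return the point mass $\hat g$ at $Y$ and
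\[
L=\beta H_G-(1-b),\qquad H_G=\textstyle\sum_{j=1}^G1/j .
\]
\end{definition}

Let $C_\beta=1+e^{1/(2\beta)}/\beta$.

\begin{theorem}\label{T3}
Let $\beta\in(0,1]$ and $1\le B\le T$. With the Gibbs audit, $\sigma=2$ and $\alpha=B/(C_\beta T)$, the mechanism has budget $B$. With representative labelers, every $\varepsilon$-equilibrium has
\[
R(T)\le2\Gamma+\varepsilon=8T\sqrt{C_\beta\ln(N+1)/B}+\varepsilon .
\]
With arbitrary labelers, every $\varepsilon$-equilibrium has
\[
R(T)\le4\Gamma+2\varepsilon+\frac2\beta\min_\lambda\E\sum_t\Big\|v_*^t-\sum_i\lambda_iv_i^t\Big\|_\infty^2 .
\]
\end{theorem}

For fixed $\beta$, taking $B=T$ gives regret $\mathcal{O}(\sqrt{T\log N})$. In fact, any budget tending to infinity makes the mechanism efficient. Misreporting also brings little benefit.

\begin{proposition}\label{P2}
Consider Theorem~\ref{T3} with representative labelers. Suppose that a coalition, possibly a single labeler, deviates from the all-truthful profile and none of its members loses. Then $R(T)\le2\Gamma$, and each member $i$ gains at most
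\[
\min\big\{2\Gamma/\lambda_i,\ \Gamma+\sqrt{T\Gamma/\beta}\big\}.
\]
\end{proposition}

Finally, neither the rate in Theorem~\ref{T3} nor an exponential dependence on $1/\beta$ can be avoided in general.

\begin{proposition}\label{P3}
Let $\beta\in(0,1]$ and consider any mechanism with budget $B$.

(a) Let $K=2$, let $N$ exceed an absolute constant, and let $\ln N\le B\le N$. There is a game with representative labelers in which even truthful feedback gives $R(T)\ge c_\beta T\sqrt{\ln N/B}$, where $c_\beta>0$ depends only on $\beta$.

(b) Let $1\le B\le10^{-5}e^{1/(2000\beta)}$ and $K=(2000\lceil10B\rceil)^2$. There is a game with representative labelers in which every $\varepsilon$-equilibrium has $R(T)\ge T/1000-\varepsilon/8$, even if $\lambda$ is known.
\end{proposition}

The cost in (b) is due entirely to incentives. With honest labelers and known $\lambda$, zero regret needs no comparisons.

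\section{Conclusion}\label{S5}

Noisy customer feedback can replace payment when labelers care about the fine-tuned policy. A cap of $k$ comparisons per prompt costs $\Theta(\min\{1,\sqrt K/k\})$ in welfare per prompt, while concentrating a small budget on a few prompts makes every equilibrium efficient.

These results have limits. Prompts and preferences do not depend on earlier policies, and truthfulness is approximate. The matching bounds in $k$ are for $\beta=0$ and $T\to\infty$, and $\sigma(K,k)$ may be very large. The optimal rate in Theorem~\ref{T3} for a fixed small $N$ remains open.

\newpage
\onecolumn
\appendix

\subsection{Proof of Lemmas~\ref{L1}, \ref{L2} and Theorem~\ref{T1}}

The two lemmas are the cases $k=0$ and $k=1$ of the theorem. Split $\Y$ into $\Y_1$ and $\Y_2$, each of size at least $n=\lfloor K/2\rfloor$. Since $K\le4n$, we have $k\Delta\le\sqrt n/1000$. Let $e_y$ be the unit vector of response $y$, and let
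\[
A_\omega=\{\Delta e_y:\ y\notin\Y_\omega\},\qquad \omega\in\{1,2\}.
\]
We use two classical inequalities of the Markov brothers \cite[Ch.~2]{rivlin}.
\begin{itemize}
\item[(M1)] If a real polynomial of degree at most $k$ is bounded by $1$ in absolute value on $[-1,1]$, its $m$th coefficient is at most $k^m/m!$ in absolute value.
\item[(M2)] If $\phi$ has degree at most $r$, then $|\phi'(0)|\le2r^2\max_{[0,1]}|\phi|$.
\end{itemize}
For (M1), V.~Markov's theorem bounds the coefficient by that of the Chebyshev polynomial $T_k$ or $T_{k-1}$. The stated form follows from $|T_k(0)|\le1$, $|T_k'(0)|\le k$ and $T_k^{(m+2)}(0)=(m^2-k^2)T_k^{(m)}(0)$.

\medskip
\textit{Step 1: A polynomial inequality.} Let $p$ have total degree at most $k$, with $|p|\le1$ on $[-1,1]^K$. We claim that for $S\in\{\Y_1,\Y_2\}$,
\begin{equation}\label{spike}
\Big|\frac1{|S|}\sum_{y\in S}p(\Delta e_y)-p(0)\Big|\le\frac1{20}.
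\end{equation}
Let $p_m$ be the homogeneous part of $p$ of degree $m$. Applying (M1) to $u\mapsto p(uz)$ gives $|p_m(z)|\le k^m/m!$ on the cube. Put $r=\lfloor\sqrt n/10\rfloor$ and $q(z)=\sum_{m\le r}\Delta^mp_m(z)$. Since $k\Delta\le(r+1)/100$, every $z$ in the cube satisfies
\[
|p(\Delta z)-q(z)|\le\sum_{m>r}\Big(\frac{ek\Delta}{m}\Big)^m\le\sum_{m\ge1}\Big(\frac e{100}\Big)^m\le0.028 .
\]
Let $\xi_y$ be independent Bernoulli$(u)$ variables for $y\in S$, and let $\xi_y=0$ otherwise. Then $\phi(u)=\E\,q(\xi)$ has degree at most $r$ and satisfies $|\phi|\le1.028$ on $[0,1]$. Moreover,
\[
\phi'(0)=\sum_{y\in S}\big(q(e_y)-q(0)\big),\qquad q(0)=p(0).
\]
By (M2), the left side of \eqref{spike} is at most $0.028+1.028\cdot2r^2/n\le1/20$.

\medskip
\textit{Step 2: Two distributions with equal moments.} Let $U_\omega$ be uniform on $A_\omega$. By \eqref{spike}, the functional $p\mapsto\E_{U_1}p-\E_{U_2}p$ has norm at most $1/10$ on the polynomials of degree at most $k$, viewed as a subspace of $C([-1,1]^K)$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\mu^+-\mu^-$ of total variation norm at most $1/10$. The functional vanishes on constants, so $\mu^+$ and $\mu^-$ have the same mass $m_0\le1/20$. Define the probability measures
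\[
F_1=\frac{U_1+\mu^-}{1+m_0},\qquad F_2=\frac{U_2+\mu^+}{1+m_0}.
\]
They give the same expectation to every polynomial of degree at most $k$, and $F_\omega(A_\omega)\ge0.95$.

\medskip
\textit{Step 3: The game.} The prompts are fixed and each $\rho^t$ is uniform. Nature draws $\omega\in\{1,2\}$ uniformly, tells it to labelers 1 and 2, and draws $z^1,\dots,z^T$ independently from $F_\omega$. For $i\in\{1,2\}$, let
\[
f_i^t(y)=\tfrac14\mathbf 1\{y\in\Y_i\}+\tfrac1{32}z_y^t\,\mathbf 1\{i=\omega\},\qquad
\mathcal P_i^t(y\succ y')=\tfrac12+f_i^t(y)-f_i^t(y').
\]
These are valid probabilities. Labeler $\omega$ is \emph{informed} and sees $z^t$ in slot $t$. The other labeler is \emph{uninformed} and receives no signal about it. Any further labelers are indifferent among responses, receive no signals, and have $\lambda_i=0$. With $\lambda_1=\lambda_2=1/2$, the customers have
\[
\mathcal P_*^t(y\succ y')=\tfrac12+\tfrac1{64}(z_y^t-z_{y'}^t).
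\]
Up to terms that do not depend on $y$, we have $v_i^t=f_i^t$ and $v_*^t=z^t/64$.

\medskip
\textit{Step 4: Pretending to be uninformed.} Fix an $\varepsilon$-equilibrium and let
\[
a_\omega=\E\Big[\frac1T\sum_t\pi^t(\Y_\omega)\,\Big|\,\omega\Big].
\]
Let $a_\omega'$ be the same quantity when the informed labeler deviates by playing the strategy that he would use if uninformed. Let $\delta$ be the total variation distance between the laws of $(\pi^t)_{t\le T}$ under this deviation for $\omega=1$ and for $\omega=2$. Since $\pi^t(\Y_1)+\pi^t(\Y_2)=1$, we have $a_1'+a_2'\ge1-\delta$.

A labeler is informed with probability $1/2$. His utility in slot $t$ is then $\frac14\pi^t(\Y_\omega)+\frac1{32}\ip{\pi^t}{z^t}$, plus a term that play does not affect. The equilibrium condition gives
\[
\frac T2\Big(\frac{a_\omega'-a_\omega}{4}-\frac1{16}\Big)\le\varepsilon,
\qquad\text{and hence}\qquad
a_1+a_2\ge\frac12-\delta-\frac{16\varepsilon}T .
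\]
The unregularized loss $\max_yv_*^t(y)-\ip{\pi^t}{v_*^t}$ is nonnegative, and it is at least $\Delta\pi^t(\Y_\omega)/64$ when $z^t\in A_\omega$. Given $\omega$, its expected sum is therefore at least $\Delta T(a_\omega-0.05)/64$. Also, $\max_\pi W^t(\pi)\ge\max_yv_*^t(y)-\beta\ln K$ and $W^t(\pi^t)\le\ip{\pi^t}{v_*^t}$. Averaging over $\omega$, we obtain for any mechanism
\begin{equation}\label{hide}
R(T)\ge\Delta\Big(\frac{(0.4-\delta)T}{128}-\frac\varepsilon8\Big)-\beta T\ln K .
\end{equation}

It remains to show that $\delta=0$ at depth $k$. In both deviating runs, labelers 1 and 2 follow their uninformed strategies. So $z^t$ affects play only through the comparisons in slot $t$. Fix the random seeds of all parties and the history before those comparisons. Then $z^t$ still has law $F_\omega$. The probability of each string of answers is a product of at most $k$ affine functions of $z^t$, so it has the same expectation under $F_1$ and $F_2$. By induction on $t$, the histories of the two runs have the same law. Setting $\delta=0$ in \eqref{hide} proves the theorem. \hfill$\blacksquare$

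\subsection{Proof of Proposition~\ref{P1}}

Let $\mathcal F^t$ contain Nature's whole draw, the labelers' randomness, and all play up to the end of Stage II of slot $t$. Given $\mathcal F^t$ and that an audit is run, $d_i^t$ has mean
\[
\bar d_i^t=\ip{g^t-\pi^t}{\hat v_i^t}\quad(i\in[N]),\qquad \bar d_0^t=c^t(\pi^t)-c^t(g^t).
\]
We first show that under any strategies,
\begin{equation}\label{deficit}
\E\sum_t\bar d_i^t\le\Gamma\qquad\text{for all }i\in\{0,\dots,N\}.
\end{equation}
If $\eta\sigma>1$, then $\Gamma=2\eta\sigma^2T>T$, and \eqref{deficit} holds because $\bar d_i^t\le1$. So assume $\eta\sigma\le1$.

Since $g^t\in\Pi^t$, the choice \eqref{pol} gives $\sum_{i=0}^Nw_i^t\bar d_i^t\le0$. Put $\Phi^t=\sum_{i=0}^Nw_i^t$. Using $e^x\le1+x+x^2$ for $x\le1$, we get
\[
\E[\Phi^{t+1}\mid\mathcal F^t]\le\sum_{i=0}^Nw_i^t\big(1+\alpha\eta\bar d_i^t+\alpha\eta^2\sigma^2\big)\le(1+\alpha\eta^2\sigma^2)\Phi^t .
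\]
By Jensen's inequality,
\[
\alpha\eta\,\E\sum_t\bar d_i^t=\E\ln w_i^{T+1}\le\ln\E\,\Phi^{T+1}\le\ln(N+1)+\alpha\eta^2\sigma^2T .
\]
Substituting $\eta$ gives \eqref{deficit}.

Now define the true deficits
\[
D_i=\E\sum_t\ip{g^t-\pi^t}{v_i^t}\quad(i\in[N]),\qquad D_0=\E\sum_t\bar d_0^t .
\]
By \eqref{deficit}, $D_0\le\Gamma$ always, and $D_i\le\Gamma$ whenever labeler $i$ is truthful. This is the first claim.

The target $g^t$ depends only on Nature's draw, so $\E\sum_t\ip{g^t}{v_i^t}$ is the same under all profiles. Each labeler can switch to truthful feedback. Hence $D_i\le\Gamma+\varepsilon$ in every $\varepsilon$-equilibrium. With representative labelers,
\begin{equation}\label{sum}
\E\sum_t\big(W^t(g^t)-W^t(\pi^t)\big)=\sum_{i=1}^N\lambda_iD_i+D_0 ,
\end{equation}
and the right side is at most $2\Gamma+\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T2}}

A \emph{rule of degree $d$} is a finite family of polynomials in $s=(s_y)_{y\in\Y}$, each of total degree at most $d$, that forms a probability vector for every $s\in[0,1]^K$. We speak of a rule as drawing an outcome with these probabilities. Running one rule and then another, chosen according to the first outcome, multiplies the probabilities and adds the degree bounds. Merging outcomes does not raise the degree. This language only describes polynomials. The system never has to sample from a rule.

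Steps 1--3 construct a rule $g$ of degree at most $k$, with outcomes in $\Y$, such that
\begin{equation}\label{polygoal}
\max_ys_y-\ip{g(s)}{s}\le C\min\{1,\sqrt K/k\}\qquad\text{for all }s\in[0,1]^K .
\end{equation}
Step 4 turns it into an audit. All $\mathcal O(\cdot)$ constants are absolute.

\medskip
\textit{Step 1: A threshold test.} For $\theta\in\mathbb R$ and $\gamma,\delta\in(0,1]$, we construct a univariate polynomial $h$ of degree at most $8/(\gamma\delta^{1/3})$ such that for $x\in[0,1]$,
\begin{equation}\label{test}
0\le h(x)\le1,\qquad h(x)\ge1-\delta\ \text{ if }x\ge\theta+\gamma,\qquad(\theta-x)^+h(x)\le\delta\gamma .
\end{equation}
Let $n=\lceil4/(\gamma\delta^{1/3})\rceil$. Let $U\in[-\pi,\pi]$ have density proportional to the Jackson kernel
\[
J(u)=\Big(\frac{\sin(nu/2)}{n\sin(u/2)}\Big)^4,
\]
which is an even trigonometric polynomial of degree $2(n-1)$. We have $J(u)\le(\pi/(n|u|))^4$ on $[-\pi,\pi]$, and $J(u)\ge(2/\pi)^4$ for $|u|\le\pi/n$. Integrating these bounds gives, for $a>0$,
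\[
\Pr(|U|\ge a)\le\frac{\pi^7}{48(na)^3}\le\Big(\frac4{na}\Big)^3\le\delta\Big(\frac\gamma a\Big)^3 .
\]
Write $x=(1+\cos\varphi)/2$ and $X=(1+\cos(\varphi+U))/2$, and define $h(x)=\Pr(X\ge\theta+\gamma/2)$. As a function of $\varphi$, this is the convolution of an even periodic function with the normalized kernel. It is therefore an even trigonometric polynomial of degree at most $2(n-1)$, and so a polynomial in $x$ with the same degree bound.

Note that $|X-x|\le|U|/2$. If $x\ge\theta+\gamma$, then $1-h(x)\le\Pr(|U|\ge\gamma)\le\delta$. If $x=\theta-a$ with $a>0$, then $h(x)\le\Pr(|U|\ge\gamma+2a)\le\delta\gamma/a$. This proves \eqref{test}.

\medskip
\textit{Step 2: A search rule.} For an integer $\ell\ge1$, we construct a rule $\textsc{Search}(\theta,\gamma,\ell)$ that returns a response or nothing, with three properties:
\begin{itemize}
\item[(i)] Its degree is $\mathcal O(\ell\,2^{\ell/3}\sqrt K/\gamma)$.
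\item[(ii)] Its expected \emph{shortfall} is at most $\ell2^{-\ell}\gamma$. The shortfall is $(\theta-s_y)^+$ if it returns $y$, and $0$ if it returns nothing.
\item[(iii)] If $\max_ys_y\ge\theta+\gamma$, it returns nothing with probability at most $2^{-\ell}$.
\end{itemize}
For $m\ge0$, let $h_m$ be the test \eqref{test} with $\delta_m=2^{-\ell}20^{-m-1}$. Define
\[
p_0(y)=\frac{h_0(s_y)}K,\qquad S_m=\sum_yp_m(y),\qquad p_{m+1}(y)=(3-4S_m)^2\,p_m(y)\,h_{m+1}(s_y).
\]
This is an algebraic form of the alternation between amplification and error reduction in \cite{hmw}. The identity
\[
1-S(3-4S)^2=(1-S)(1-4S)^2
\]
shows by induction that $p_m(y)\ge0$ and $S_m\le1$. So level $m$ is a rule that returns $y$ with probability $p_m(y)$, and nothing with probability $1-S_m$.

Let $M$ be the least integer with $9^M\ge4K$, so that $3^M\le6\sqrt K$. \textsc{Search} runs each of the levels $0,\dots,M-1$ independently $4\ell$ times. It returns the first response produced, if there is one.

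For (i), the degree of level $m+1$ is at most three times that of level $m$, plus $\deg h_{m+1}$. Since $20^{1/3}<3$, level $m$ has degree at most
\[
3^m\sum_{j\ge0}3^{-j}\cdot\frac{8\cdot2^{\ell/3}\,20^{(j+1)/3}}\gamma=\mathcal O\big(3^m2^{\ell/3}/\gamma\big).
\]
Summing over $m<M$ and over the $4\ell$ repetitions gives (i).

For (ii), we have $(3-4S)^2\le9$ on $[0,1]$, so $p_m(y)\le9^mh_m(s_y)/K$. By \eqref{test}, the expected shortfall is at most
\[
4\ell\sum_{m\ge0}9^m\delta_m\gamma=\tfrac4{11}\,\ell2^{-\ell}\gamma .
\]

For (iii), let $s_y\ge\theta+\gamma$. Then $\prod_{m\le M}h_m(s_y)\ge1-\sum_m\delta_m\ge1/2$, and so
\[
1\ge p_M(y)\ge\frac{9^M}{2K}\prod_{m<M}\Big(1-\frac43S_m\Big)^2\ge2\prod_{m<M}\Big(1-\frac43S_m\Big)^2 .
\]
If $\sum_{m<M}S_m<3/16$, the last product would be at least $1-\frac83\sum_{m<M}S_m>1/2$, a contradiction. Therefore the probability of returning nothing is
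\[
\prod_{m<M}(1-S_m)^{4\ell}\le e^{-3\ell/4}\le2^{-\ell}.
\]

\medskip
\textit{Step 3: Approaching the maximum.} Fix an integer $r\ge0$ and put $\tau_\ell=(2/3)^{r-\ell}$. Start with $a=0$ and an arbitrary incumbent response. For $\ell=r,r-1,\dots,1$, run
\[
\textsc{Search}(a+\tau_\ell/3,\ \tau_\ell/3,\ \ell).
\]
If it returns a response, make that response the incumbent and increase $a$ by $\tau_\ell/3$. Let $Y$ and $\bar a$ be the final incumbent and the final value of $a$. Let $g(s)$ be the law of $Y$.

Say that stage $\ell$ \emph{misses} if it returns nothing although $\max_ys_y\ge a+2\tau_\ell/3$. By (iii), this has probability at most $2^{-\ell}$. If no earlier stage has missed, then $\max_ys_y\le a+\tau_\ell$ at the start of stage $\ell$. Indeed, this holds initially because $\tau_r=1$. A stage that returns a response leaves this upper bound unchanged. A stage that returns nothing without missing gives $\max_ys_y<a+\tau_{\ell-1}$. Since $a$ never decreases,
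\[
\max_ys_y-\bar a\le\tau_0+\sum_\ell\tau_\ell\,\mathbf 1\{\text{stage $\ell$ misses}\}.
\]
Next, $\bar a$ is the threshold of the stage that returned $Y$, or $0$ if no stage returned a response. So $\bar a-s_Y$ is at most the sum of the shortfalls of all stages. Using (ii),
\[
\max_ys_y-\ip{g(s)}s\le\tau_0+\sum_{\ell=1}^r\tau_\ell2^{-\ell}\Big(1+\frac\ell3\Big)
\le\tau_0\Big(1+\sum_{\ell\ge1}\Big(\frac34\Big)^\ell\Big(1+\frac\ell3\Big)\Big)=8\tau_0 .
\]
By (i) and $2^{1/3}\cdot\frac23<1$, the degree of $g$ is at most
\[
\sum_{\ell\ge1}\mathcal O\Big(\ell\Big(2^{1/3}\cdot\frac23\Big)^\ell\Big)\frac{\sqrt K}{\tau_0}\le\frac{C_1\sqrt K}{\tau_0}
\]
for an absolute constant $C_1\ge1$.

If $k\ge C_1\sqrt K$, take the largest $r$ with $C_1\sqrt K(3/2)^r\le k$. Then $8\tau_0\le12C_1\sqrt K/k$. If $k<C_1\sqrt K$, take a constant rule, whose loss is at most $1$. In both cases \eqref{polygoal} holds with $C=12C_1$.

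\medskip
\textit{Step 4: The audit.} Expand $g(s)=\sum_{|\nu|\le k}b_\nu\prod_ys_y^{\nu_y}$ with $b_\nu\in\mathbb R^K$, and put $\Lambda=\sum_\nu\|b_\nu\|_1$. The audit draws $\nu$ with probability $\|b_\nu\|_1/\Lambda$ and runs $\nu_y$ trials of each response $y$. It returns $\hat g=\Lambda b_\nu/\|b_\nu\|_1$ if all trials are won, and $\hat g=0$ otherwise. It always returns $L=0$.

This audit has depth $k$ and target $g(v_*^t)$. It has scale $\sigma=\Lambda+1$, which depends only on $K$ and $k$. The theorem follows from Proposition~\ref{P1} and \eqref{polygoal}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T3}}

We first check that the Gibbs audit has target $\pi_*^t$ and scale $2$. We drop the index $t$ for this part.

A draw $y$ is accepted with probability $e^{-(1-v_*(y))/\beta}$, by the generating function of the Poisson distribution. The overall acceptance probability is
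\[
p=\sum_y\rho(y)e^{-(1-v_*(y))/\beta},
\]
and $Y\sim\pi_*$. Antisymmetry of preferences gives $\ip\rho{v_*}=1/2$, so $p\ge e^{-1/(2\beta)}$ by Jensen's inequality. By Wald's identity, the audit uses $1+1/(\beta p)\le C_\beta$ comparisons in expectation. The mechanism therefore has budget $\alpha TC_\beta=B$. Moreover, $W(\pi_*)\ge W(\rho)=1/2$ implies $c(\pi_*)\le1/2$, so $\pi_*\in\Pi$.

Since $\Pr(G\ge j)=(1-p)^j$, we have
\[
\E H_G=\sum_{j\ge1}\frac{(1-p)^j}j=-\ln p,\qquad
\E H_G^2=\sum_{j\ge1}(1-p)^j\Big(\frac{2H_{j-1}}j+\frac1{j^2}\Big)\le\ln^2p-\ln p .
\]
As $\pi_*(y)/\rho(y)=e^{-(1-v_*(y))/\beta}/p$, the first identity gives
\[
\E L=-\beta\ln p-\big(1-\ip{\pi_*}{v_*}\big)=c(\pi_*).
\]
The second gives $\E(\beta H_G)^2\le1/4+\beta/2\le3/4$. For $\pi\in\Pi$, the quantity $c(\pi)-L$ is a number in $[0,3/2]$ minus the nonnegative number $\beta H_G$. It is thus at most $3/2$, and its second moment is at most $9/4+3/4=3$. Also $|\ip{\hat g-\pi}v|\le1$. So the audit has scale $2$, and Proposition~\ref{P1} gives the first bound.

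For the second bound, fix a probability vector $\lambda$ and let $\zeta^t=v_*^t-\sum_i\lambda_iv_i^t$. The inequalities $D_0\le\Gamma$ and $D_i\le\Gamma+\varepsilon$ did not use representativeness. Hence
\[
R(T)=\sum_i\lambda_iD_i+D_0+\E\sum_t\ip{\pi_*^t-\pi^t}{\zeta^t}\le2\Gamma+\varepsilon+\E\sum_t\ip{\pi_*^t-\pi^t}{\zeta^t}.
\]
By Pinsker's inequality,
\[
\ip{\pi_*^t-\pi^t}{\zeta^t}\le\sqrt{2\KL(\pi^t\|\pi_*^t)}\,\|\zeta^t\|_\infty\le\frac\beta2\KL(\pi^t\|\pi_*^t)+\frac{\|\zeta^t\|_\infty^2}\beta .
\]
The first terms on the right sum in expectation to $R(T)/2$, which is finite because $\pi^t\in\Pi^t$. Rearranging gives the claim. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{P2}}

Let $D_j$ denote the deficits after the deviation, and $D_j^\circ\le\Gamma$ the deficits under the all-truthful profile. Labelers outside the coalition are truthful, so they have $D_j\le\Gamma$. Members do not lose, so they have $D_j\le D_j^\circ\le\Gamma$. Then \eqref{sum} gives $R(T)\le2\Gamma$.

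Member $i$ gains $D_i^\circ-D_i\le\Gamma-D_i$. By \eqref{sum} again,
\[
0\le R(T)\le\lambda_iD_i+(2-\lambda_i)\Gamma,
\]
which bounds the gain by $2\Gamma/\lambda_i$. For the other bound, the Pinsker and Cauchy--Schwarz inequalities give
\[
-D_i\le\E\sum_t\sqrt{\KL(\pi^t\|\pi_*^t)/2}\le\sqrt{\frac{TR(T)}{2\beta}}\le\sqrt{\frac{T\Gamma}\beta}.
\]
This proves the proposition. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{P3}}

(a) We use the standard sparse-mixture construction for lower bounds in aggregation \cite{tsybakov}. Let $d=\lceil4\sqrt{B/\ln N}\rceil\le5\sqrt{B/\ln N}$. Form $d$ disjoint groups of $\lfloor N/d\rfloor$ labelers. Since $B\le N$, each group has at least $\sqrt N$ members when $N$ is large. Independently choose a uniform member $J_l$ of each group $l$, and let $\lambda$ put mass $1/d$ on each chosen labeler.

Let $\rho^t$ be uniform and $\mathcal P_i^t(y_1\succ y_2)=\frac12+\frac14\xi_i^t$, where the $\xi_i^t$ are independent uniform signs. The customers have
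\[
\mathcal P_*^t(y_1\succ y_2)=\tfrac12+X^t,\qquad X^t=\tfrac14\sum_i\lambda_i\xi_i^t .
\]
Then $\pi_*^t(y_1)=\psi(X^t)$ with $\psi(x)=1/(1+e^{-x/\beta})$. Let $\kappa>0$ be the minimum of $\psi'$ on $[-\frac14,\frac14]$. Let $\hat X^t$ be the point of this interval whose image under $\psi$ is closest to $\pi^t(y_1)$. By Pinsker's inequality, the regret in slot $t$ is at least $2\beta\kappa^2(\hat X^t-X^t)^2$.

Let $\mathcal H$ consist of the system's random seed and its observations before slot $t$. Given $\mathcal H$, the estimate $\hat X^t$ is a function of $\xi^t$, which is independent of $(\mathcal H,J)$. Put $m_i=\E[\hat X^t\xi_i^t\mid\mathcal H]$. By Bessel's inequality,
\[
\E\big[(\hat X^t-X^t)^2\mid\mathcal H,J\big]\ge\sum_i(m_i-\lambda_i/4)^2 .
\]
Let $\hat J_l$ maximize $m_i$ over group $l$. If $\hat J_l\ne J_l$, these two indices contribute at least $1/(32d^2)$ to the sum.

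Fix all chosen labelers except $J_l$. Changing $J_l$ moves the mean of a comparison by at most $1/(2d)$, within $[\frac14,\frac34]$. Each comparison thus contributes at most $4/(3d^2)$ to the KL divergence between the two laws of $\mathcal H$. By the chain rule and the budget, this divergence is at most $4B/(3d^2)\le(\ln N)/12$. For large $N$, Fano's inequality gives
\[
\Pr(\hat J_l\ne J_l)\ge1-\frac{(\ln N)/12+\ln2}{(\ln N)/2}\ge\frac12 .
\]
Hence $\E(\hat X^t-X^t)^2\ge1/(64d)$. The regret averaged over $J$ is at least $\frac{\beta\kappa^2}{160}T\sqrt{\ln N/B}$, so some fixed $\lambda$ has at least this regret.

\medskip
(b) Use the game of Theorem~\ref{T1} with $k=\lceil10B\rceil$. Then $\Delta=1$ and
\[
\beta\ln K\le2\beta\ln(22000B)\le1/1000 .
\]
By the argument in Step 4 of that proof, the laws of the two deviating runs agree on all histories with at most $k$ comparisons in total. By Markov's inequality for probabilities, each run exceeds $k$ comparisons with probability at most $1/10$. Thus $\delta\le1/10$, and \eqref{hide} gives
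\[
R(T)\ge\frac{0.3\,T}{128}-\frac\varepsilon8-\frac T{1000}\ge\frac T{1000}-\frac\varepsilon8 .
\]
This proves the proposition. \hfill$\blacksquare$

\end{document}
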